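# Exact Error Exponents for Bandit Learning with a Finite Context Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decision-making models keep no recurrent state and see only a window of their recent actions and observations. Robbins asked in 1956 how well such a policy can learn which arm of a bandit is best. We determine the optimal long-run error exponent as the window grows, including its leading constant, for any number of actions and an arbitrary nondegenerate pair of hypotheses with binary outcomes. With $K$ actions, $M$ outcomes and window length $r$, the exponent is governed by an effective state count $(K-1)(KM)^r/(KM-1)$. The converse holds for all alphabets, and a checksum code attains it whenever $M-1$ divides $K-1$. In Robbins' model, exactly one third of the $4^r$ windows are asymptotically useful. This disproves the conjectured optimality of necklace policies and gives the exchange rate between context length and recurrent memory.

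## 1 Introduction

A sequence model can store its past in a recurrent state, or it can reread a fixed number of recent symbols. Miller and Hardt (2019) showed that little separates the two designs when the recurrent model is contractive. Hanson and Raginsky (2019) traced this to a property of the input-output map itself. A system that forgets its initial condition has approximately finite memory, so a temporal convolutional net (TCN) can replace it. In the other direction, a window model is a recurrent model built on a delay line.

These results concern externally supplied inputs. A policy chooses part of its own input, so it can copy information forward through its actions before that information leaves the window. The cost of forgetting in closed loop is therefore a separate question.

Its oldest form is the two-armed bandit with finite memory of Robbins (1956). His rule was improved by Isbell (1959), by Smith and Pyke (1965) and, through randomization, by Samuels (1968). Cover and Hellman (1970) solved the problem for unrestricted finite-state memory. Their result bounds the error exponent of a window of length $r$ by $O(4^r)$. The best window policies we know of in the literature are the necklace policies of Geiger, Eloy and Wyart (2021). Subject to a conjecture on Gray codes, these have an exponent of order $2^r$, and their authors conjectured that they are optimal.

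We ask how large a recurrent learner can be if its last $r$ rounds must determine its state. Section 2 sets up the model. Section 3 states the main theorem and proves the converse. Section 4 constructs a matching learner, and Section 5 compares window and recurrent policies on examples. Two proofs are deferred to the appendix.

## 2 Window policies and finite memory

Let $\mathcal A=\{0,\dots,K-1\}$ be the actions and $\mathcal Y=\{0,\dots,M-1\}$ the outcomes, with $K,M\ge2$. A *symbol* is an element of $\Sigma=\mathcal A\times\mathcal Y$, and $B:=KM$. Under hypothesis $\theta\in\{0,1\}$, action $a$ produces an independent outcome with law $p_\theta(\cdot|a)$, and the correct action is $\theta$.

**Definition 2.1.** A *window policy* of length $r$ is a time-invariant kernel $\pi$ that draws the next action given the last $r$ symbols.

Consider a recurrent policy that updates its state by $z_{t+1}=F(z_t,(a_t,y_t))$ and draws $a_t$ given $z_t$. Suppose that any two trajectories fed the same $r$ symbols coalesce. This is the finite-time form of the incremental stability used by Hanson and Raginsky (2019). After $r$ rounds, such a policy is a window policy. Conversely, a delay line realizes every window policy in this way.

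We observe the delay line just after an action is chosen. A *state* is thus
$$x=(\sigma_1,\dots,\sigma_{r-1};a)\in\mathbb X:=\Sigma^{r-1}\times\mathcal A .$$
Outcome $y$ and next action $a'$ lead to the *successor* $(\sigma_2,\dots,\sigma_{r-1},(a,y);a')$. Under each hypothesis, the states form a finite Markov chain.

**Definition 2.2.** With $\nu$ ranging over initial laws on $\mathbb X$, the *optimal long-run error* is
$$\varepsilon_r:=\inf_{\pi,\nu}\ \max_{\theta}\ \lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb P_\theta(a_t\ne\theta).$$

Throughout, $r$ is large. Constants, including $c>0$, depend only on $K,M,p_0,p_1$.

## 3 The error exponent theorem

**Assumption 3.1.** All $p_\theta(y|a)$ are positive, $p_0\neq p_1$, and neither $p_0$ nor $p_1$ is identically $1/M$.

The last two conditions are automatic when arm $\theta$ is the unique best arm under hypothesis $\theta$.

Put $\ell(a,y):=\log\frac{p_1(y|a)}{p_0(y|a)}$, and let $\bar\ell$ be the average of $\ell$ over a uniformly random word in $\Sigma^r$. Define
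$$N_r:=\frac{K-1}{KM-1}\,(KM)^r,\qquad \Delta_r:=\mathbb E|\bar\ell| .$$
Let $\mu$ and $\sigma^2$ be the mean and variance of $\ell$ at a uniform symbol. Then $\Delta_r\to|\mu|$ if $\mu\ne0$, and $\Delta_r\sim\sigma\sqrt{2/(\pi r)}$ if $\mu=0$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds.*

1. *For all $K$ and $M$,*
$$\log\frac1{\varepsilon_r}\le\frac{N_r}{2}\Big(\Delta_r+O\Big(\frac{\log r}{r}\Big)\Big).$$
2. *If $M-1$ divides $K-1$, then*
$$\log\frac1{\varepsilon_r}=(1+o(1))\,\frac{N_r\Delta_r}{2}.$$
*This exponent is attained by policies whose error does not depend on the initial law.*

**Remark 3.3.** Part 2 covers binary outcomes with any number of actions, as well as equal alphabets $K=M$. We do not know whether part 1 is sharp for the remaining alphabets.

We prove part 1 here and part 2 in Section 4. Bounding the spread of stationary likelihood ratios is the method of Hellman and Cover (1970). We apply it to whole crossing paths, as studied in transition path theory (Metzner et al., 2009).

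*Proof of part 1.* The error under each hypothesis is linear in $\nu$, so we may assume that $\nu$ has full support. Add a state $\star$, which is entered from every state of $\mathbb X$ with probability $\delta\le1/2$ and is left according to $\nu$. The resulting kernel $P_\theta$ has a positive stationary law $m_\theta$. As $\delta\to0$, this law converges to the long-run law of the original chain.

Put $\lambda:=\log(m_1/m_0)$. If the error is at most $\varepsilon$, then comparing the masses of the events $\{a=0\}$ and $\{a=1\}$ gives
$$2\log\frac{1-\varepsilon}{\varepsilon}\le\liminf_{\delta\to0}\,(\max\lambda-\min\lambda).\tag{1}$$

Let $Z$ consist of:

- $\star$, one minimizer of $\lambda$ and one maximizer of $\lambda$;
- the states whose first $\lceil r/2\rceil$ symbols have a period smaller than $r/4$;
- the states in whose last $\lfloor r/8\rfloor$ symbols some symbol's frequency differs from $1/B$ by more than a small constant $\gamma$.

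Then $|Z|\le e^{-cr}B^r$. With $s:=\lfloor r/4\rfloor$, from any starting state,
$$\mathbb P_\theta(x_1,\dots,x_s\notin Z)\le e^{-cr}.\tag{2}$$
To see this, choose $(a,y)$ with $p_\theta(y|a)\ne1/M$. On the event in (2), the last $\lfloor r/8\rfloor$ martingale differences $\mathbf 1_{\{a_t=a\}}(\mathbf 1_{\{y_t=y\}}-p_\theta(y|a))$ have a sum of order $r$ in absolute value, provided $\gamma$ is small. Azuma's inequality gives (2).

Let $z_1<z_2<\cdots$ be the values of $\lambda$ on $Z$. For consecutive values, define
$$\mathrm{Lo}_i=\{\lambda\le z_i\},\qquad \mathrm{Mid}_i=\{z_i<\lambda<z_{i+1}\},\qquad \mathrm{Hi}_i=\{\lambda\ge z_{i+1}\}.$$
The sets $\mathrm{Mid}_i$ are disjoint and avoid $Z$.

An *upcrossing of zone $i$* is a path from $\mathrm{Lo}_i$ to $\mathrm{Hi}_i$ whose interior lies in $\mathrm{Mid}_i$. Its weight is $w_\theta=m_\theta(x_0)\prod_tP_\theta(x_t,x_{t+1})$. Downcrossings are defined in the same way. The two kinds alternate along a stationary trajectory, so they have the same total weight $F_\theta$.

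Let $\mathbb E^\uparrow$ refer to the law $w_1/F_1$ on upcrossings, and $\mathbb E^\downarrow$ to the law $w_0/F_0$ on downcrossings. Nonnegativity of relative entropy gives
$$\mathbb E^\downarrow\log\frac{w_1}{w_0}\le\log\frac{F_1}{F_0}\le\mathbb E^\uparrow\log\frac{w_1}{w_0}.$$
Write $\Lambda(x)$ for the average of $\ell$ over the $r-1$ symbols of $x$. The action and reset probabilities cancel in $w_1/w_0$, so every crossing of positive weight satisfies
$$\log\frac{w_1}{w_0}=\lambda(x_0)+\sum_{t\ \mathrm{interior}}\Lambda(x_t)+O(r).$$

For $x\in\mathrm{Mid}_i$, let $o^\uparrow(x)$ and $o^\downarrow(x)$ be the expected numbers of visits to $x$ under the two crossing laws of zone $i$. Set both to zero on all other states. The last two displays bound $z_{i+1}-z_i$, and summing over $i$ yields
$$\max\lambda-\min\lambda\le\sum_x\big(o^\uparrow(x)\Lambda_+(x)+o^\downarrow(x)\Lambda_-(x)\big)+O(r|Z|).\tag{3}$$

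The following estimate, proved in the appendix, is the source of the count $N_r$.

**Proposition 3.4.** *With $\mathbb E$ denoting the uniform average over $\mathbb X$,*
$$\sum_xo^\uparrow(x)\Lambda_+(x)\le N_r\Big(\mathbb E\Lambda_++O\Big(\frac{\log r}r\Big)\Big).$$
*The same bound holds with $o^\downarrow$ and $\Lambda_-$ in place of $o^\uparrow$ and $\Lambda_+$.*

Since $\mathbb E|\Lambda|=\Delta_r+O(1/r)$, part 1 follows from (1) and (3). ∎

## 4 Recurrent learners that fit in a window

### 4.1 Ladders and their error

Our learner stays with one action and occasionally starts a long test of whether to switch. Tests of this kind go back to Isbell (1959) and Smith and Pyke (1965). Starting them rarely is the device of Samuels (1968) and Hellman and Cover (1970).

For $b\in\{0,1\}$, let $H_b$ be the set of states in which every action is $b$. A path of states prescribes an outcome at each step. Any other outcome is a *failure*.

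**Definition 4.1.** A *pair of ladders* consists of two disjoint paths of distinct states $X^b_0,\dots,X^b_{T_b}$, $b\in\{0,1\}$, and a deterministic window policy with the following properties.

1. For $t<T_b$, the prescribed outcome at $X^b_t$ leads to $X^b_{t+1}$.
2. $X^b_0\in H_b$, and the policy plays $b$ on $H_b$ except in the step to $X^b_1$.
3. After a failure at $X_t^b$, the chain almost surely returns to a ladder. It first does so at $X^b_0$ or at some $X^b_u$ with $u\le t-r$.
4. After $X^b_{T_b}$, the next ladder state is almost surely $X^{1-b}_0$.

The *weight* $D_b$ is $(-1)^b$ times the sum of $\ell$ over the symbols written while climbing ladder $b$.

**Proposition 4.2.** *If $M-1$ divides $K-1$, there is a pair of ladders with $D_0+D_1\ge(1-o(1))N_r\Delta_r$.*

*Proof of part 2 of Theorem 3.2.* Fix $b$ and $\theta$. For $1\le t<T_b$, let $p_t$ be the probability of the prescribed outcome at $X^b_t$. Let $q_t$ be the probability of reaching $X^b_{t+1}$ before $X^b_0$, starting from $X_t^b$. Property 3 gives
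$$q_t=p_t+(1-p_t)R_tq_t,$$
where $R_t=0$ for $t\le r$, and $0\le R_t\le q_{t-r}\cdots q_{t-1}$ otherwise.

Put $\bar q=(1+\max p_\theta)/2<1$. By induction, $p_t\le q_t\le p_t/(1-\bar q^{\,r})\le\bar q$. Hence the probability $Q^b_\theta=\prod_tq_t$ of completing a test satisfies
$$\log Q^b_\theta=\sum_t\log p_t+O(\bar q^{\,r}B^r).$$
It follows that
$$\log\frac{Q^0_1Q^1_0}{Q^0_0Q^1_1}=D_0+D_1+o(N_r\Delta_r).\tag{4}$$

Now take the step from $X^b_0$ to $X_1^b$ only with probability $\eta_b=\eta/\sqrt{Q^b_0Q^b_1}$, and otherwise play $b$. The chain has a unique stationary law $m_\theta$, once all states not reachable from the ladders are sent toward them, as they are in the construction below. As $\eta\to0$, the mass outside $H_0\cup H_1$ tends to zero.

From any state of $H_b$, the chain reaches $X_0^b$ in $r-1$ steps with probability $e^{-O(r)}$. So $m_\theta(X^b_0)\ge e^{-O(r)}m_\theta(H_b)$. The two tests are completed at equal long-run rates, which gives
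$$m_\theta(H_{1-\theta})\le e^{O(r)}\frac{\eta_\theta Q^\theta_\theta}{\eta_{1-\theta}Q^{1-\theta}_\theta}=e^{O(r)}\Big(\frac{Q^0_0Q^1_1}{Q^0_1Q^1_0}\Big)^{1/2}.$$
Take $\eta$ small enough, and apply (4), Proposition 4.2 and part 1. ∎

### 4.2 A checksum code

The difficulty in Proposition 4.2 is that the ladders occupy most of $\mathbb X$. A failure will usually lead back onto a ladder, and it must never land higher up. We now construct a code whose states can be ranked so that this holds.

Put $k=(K-1)/(M-1)$, $G=kM+1$ and $L=\lceil40\log_2r\rceil$. Note that $k/G=(K-1)/(KM-1)$.

Fix $b$. Call action $b$ *blank* and the other actions *marks*. Label the marks bijectively by pairs
$$(g(a),\tau(a))\in\{1,M+1,\dots,(k-1)M+1\}\times\{0,\dots,M-2\}.$$
Consecutive marks at positions $i<j$ bound a *gap*, whose value is
$$\big(\tau(a_i)+y_i+\dots+y_{j-1}+\tau(a_j)\big)\bmod M\ \in\{0,\dots,M-1\}.$$
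The *checksum* is the sum modulo $G$ of $g$ over all marks and of all gap values. For a state, the last action is included. For a word of $\Sigma^r$ read cyclically, the gap that wraps around is included.

A *codeword* is a word of $\Sigma^r$ whose cyclic checksum lies in $\{M,2M,\dots,kM\}$. A *necklace* is a word up to rotation. Rotations of codewords are codewords.

Call a state *idle* if its checksum is zero, and *coded* otherwise. Appending an outcome to a state with a mark adds the value of the wrapping gap, and this value runs through $0,\dots,M-1$. Thus no outcome completes an idle state to a codeword, and exactly one outcome $y^*(x)$ completes a coded state $x$. If that outcome occurs and the policy replays its oldest action, the state advances around the codeword's necklace. Replaying the oldest action is also the basic move of Geiger et al. (2021), whose necklaces consist of actions only.

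The *skeleton* $S\subseteq\mathbb Z_r$ of a state is the set of positions of its marks, with the oldest mark removed if the state is idle. Put $\widehat S=\sum_{u\in S}e^{2\pi\mathrm iu/r}$, $j_0=\lfloor r^{3/4}\rfloor$, and
$$\Phi(S):=\Big(\phi_0+\frac{j_0}r\sum_{u\in S}u-\frac{(j_0|S|)\bmod r}{2\pi}\arg\widehat S\Big)\bmod1 .$$
Set $\Phi(S)=0$ if $\widehat S=0$. The offset $\phi_0$ is chosen below. The function $\Phi$ is well defined and invariant under rotation, since a rotation changes the bracket by an integer. The use of a Fourier phase to orient a necklace is due to Mykkeltveit (1972).

Call $S$ *regular* if $|\widehat S|\ge r^{1/3}$, $\Phi(S)>2Lr^{-1/4}$, and its complement has no cyclic run of length $L/4$ or more. Move one mark of a regular skeleton back by $d$ places to an empty position, where $1\le d\le L$. The second term in the bracket changes by $-j_0d/r$, and the third by at most $2dr^{-1/3}$, modulo 1. Therefore $\Phi$ strictly decreases.

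For a blank position $i$ of a codeword, with the next mark at $j$, define the *remainder* as $(y_i+\dots+y_{j-1}+\tau(a_j))\bmod M$. Let $\Psi$ count the blank positions whose remainder is not $M-1$.

The *level* of a state is $(|S|,\Phi(S))$. The *rank* of a coded state is $(|S|,\Phi(S),\Psi)$. Both are ordered lexicographically, and both are constant around a necklace of codewords.

**Proposition 4.3.**

1. *Playing blank never raises the level.*
2. *Let $x$ be coded with a regular skeleton. For every outcome $y$ there is an action, called the descent step, that either lowers the level or is a slide. A slide drops a blank, plays a blank, and leads to a coded state with the same skeleton up to rotation. It does not increase $\Psi$, and it decreases $\Psi$ if $y\ne y^*(x)$.*

*Proof.* Identify the new position $r+1$ with position $1$. Let $w$ be the state without its oldest symbol, and let $v\in\{0,\dots,G-1\}$ be the checksum of $w$. If $w$ has no marks, the blank successor has an empty skeleton and part 1 is clear. Otherwise, adding a blank at either end of $w$ keeps the checksum, and adding a mark increases it by an element of $\{1,\dots,G-1\}$.

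If the oldest action is blank, a blank successor therefore has the same skeleton. If the oldest action is a mark and the state is idle, then $v\ne0$, and both skeletons are the set of marks of $w$. If the oldest action is a mark and the state is coded, playing blank makes the skeleton smaller. This proves part 1, and it proves part 2 when the oldest action is a mark.

Suppose now that $x$ is coded and its oldest action is blank. Then $v\ne0$, and the wrapping gap of its codeword has value $e=(-v)\bmod M$. Let $u$ be $\tau$ of the last mark plus the sum of the outcomes from that mark through $y$. A mark $a'$ gives an idle successor exactly when
$$g(a')+\big((u+\tau(a'))\bmod M\big)=G-v .$$
This determines $g(a')$ and requires $\tau(a')\equiv e-u\pmod M$.

If $e-u\not\equiv M-1$, such a mark exists, and we play it. The skeleton gains position $1$ and loses the oldest mark of $w$. One mark has moved back by at most $L$ places, so the level falls.

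If $e-u\equiv M-1$, we play blank. The new codeword differs from the old one at most in the two outcomes on either side of action $1$, and their gap keeps its value $e$. The only remainder that can change is the one at position $1$, which becomes $e-u\equiv M-1$. It had that value before only if $y=y^*(x)$. ∎

### 4.3 Joining the necklaces

Represent a necklace by the rotation with the lexicographically least action word, and divide its middle third into triples. A *site* is a triple whose three actions are $1-b$ and whose first two outcomes are $01$ or $10$. Let $f=\lfloor c_0r\rfloor$ for a small constant $c_0>0$. A necklace of codewords is *good* if:

- **(G1)** its skeleton is regular, and all cyclic runs of equal actions are shorter than $L/4$;
- **(G2)** its $r$ cyclic action subwords of length $\lfloor r/4\rfloor$ are distinct;
- **(G3)** it has at least $f$ sites;
- **(G4)** its weight $(-1)^b\sum_{i=1}^r\ell(\sigma_i)$ is at least $r^{1/3}$.

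A uniform word satisfies (G1)–(G3) with probability $1-o(1)$. For $\widehat S$ this follows from the central limit theorem. For $\Phi$ it follows by averaging over $\phi_0$ and fixing a suitable value. The other conditions follow from Chernoff and union bounds over rotations.

Next, condition a uniform word on everything except the last outcome in each of its first $L$ gaps. These gaps exist with probability $1-o(1)$. The checksum is then a constant plus $L$ independent uniform elements of $\{0,\dots,M-1\}$, so it is asymptotically uniform modulo $G$. Meanwhile $\bar\ell$ varies by only $O(L/r)$.

Since $(\mathbb E\bar\ell^2)^{1/2}=O(\Delta_r)$, the Cauchy–Schwarz inequality shows that any $o(B^r)$ words contribute $o(N_r\Delta_r)$ to the sum of $|\bar\ell|$. The good necklaces therefore have total weight
$$N_r\,\mathbb E\big((-1)^b\bar\ell\big)_++o(N_r\Delta_r).\tag{5}$$
This remains true after discarding any $o(B^r/r)$ of them.

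*Toggling* a site exchanges its first two outcomes. This preserves the checksum, rank, weight and goodness. Toggling the first $f$ sites partitions the good necklaces into *families*, each an $f$-dimensional hypercube. There are at most $B^r2^{-f}$ families.

Put $n=r-3L$, and call $n$ consecutive symbols a *factor*. For a representative word $x$, let $x^+$ be the first $\lfloor1.9r\rfloor$ symbols of $xx$. A *spine* is a word
$$\omega^b=V\,(W_1x_1^+W_1')\,(W_2x_2^+W_2')\cdots V',$$
where $|W_i|=|W_i'|=r$ and $|V|=|V'|=2r$. The *ports* $x_i$ belong to distinct families, listed in nondecreasing order of rank.

Each length-$r$ window of a spine gives a state when its last outcome is removed. A window that does not lie inside some $x_i^+$ is a *link window*. Its state and its factors are called link states and link factors.

**Proposition 4.4.** *There are spines $\omega^0,\omega^1$ and, for each port, a connected subset of its family containing it, such that:*

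1. *No factor occurs twice in the two spines taken together.*
2. *No link factor is a cyclic factor of a necklace in these subsets, other than a port.*
3. *The first run of equal actions in $\omega^b$ consists of $r$ actions $b$, and the last consists of $L$ actions $1-b$. All other runs are shorter than $L/2$.*
4. *The subsets contain all but $o(B^r/r)$ of the good necklaces.*

The proof is in the appendix.

*Proof of Proposition 4.2.* **The paths.** Start with the states of $\omega^b$. Two necklaces related by a toggle at positions $i,i+1$ have states, ending at action $i$, that differ only in their oldest outcome. Exchanging the successors of these two states splices one cycle into the other. This is the cycle-joining method for shift registers (Fredricksen, 1982).

Apply it along a spanning tree of each subset in Proposition 4.4. The result is ladder $b$. Splice points on a spine are at least $r/5$ steps from every link state. At every splice point, the oldest action is a mark.

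Call the ladder states other than link states *loop states*. They are distinct within each ladder, because a coded state determines its codeword. Loop states of different ladders share no factor, by (G4). Proposition 4.4 also gives the following isolation property:

> **(I)** If a link state and a ladder state share a factor, then both lie on the same spine and contain the same occurrence of that factor.

So the paths are disjoint and have distinct states. Splicing preserves total weight, and the spines have length $O(rB^r2^{-f})$. Summing (5) over $b$ gives the required value of $D_0+D_1$.

**The policy.** A *shadow* is a state off the ladders that is reached from a loop state by a failure and a sequence of slides, without meeting a ladder. The first slide is the response to the failure. There are fewer than $L/4$ slides, since each drops a blank. Using the code with blank $b$ for ladder $b$, define the policy as follows.

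- On a prescribed outcome, climb.
- On a failure, take the descent step at a loop state and play blank at a link state.
- At a shadow, always take the descent step.
- Play $b$ at every other off-ladder state reached by these rules after a failure on ladder $b$.
- Play $b$ at states ending in $L$ actions $b$, apart from the step to $X_1^b$. These include the top of ladder $1-b$.
- Play $0$ at all remaining states. This reaches one of the preceding cases within $L$ steps.

Say that a state is *near* a ladder state $Y$ if it is obtained from $Y$ by a failure step and at most $2L$ further steps. Its first factor is then a factor of $Y$.

Consider the trajectory after a failure on ladder $b$, up to and including its return to that ladder. Each of its states either ends in $L$ blanks or is near a state of ladder $b$. This is because the trajectory plays a mark only in a descent step from a loop state or a shadow.

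The two ladders share no factor, so no state is equal or near to states of both. By (G1) and part 3 of Proposition 4.4, the trajectory never ends in $L$ actions $1-b$. Hence the rules for the two ladders do not conflict, and properties 1, 2 and 4 of Definition 4.1 hold.

**Failures go down.** Suppose $x$ is equal or near to a link state $Y$, and also equal or near to a ladder state $Y'$. By (I), both descriptions align $x$ with the spine in the same way, and $Y'$ is not a splice point. If $x$ is a spine state, it has no disagreement with the spine. If it is near one, its first disagreement is the failed outcome. So the two descriptions coincide.

This has two consequences. First, a failure at a link state meets no shadow or ladder state before $L$ blanks have been played, and so returns to $X^b_0$. Second, no failure returns to a link state other than $X^b_0$.

Finally, consider a failure at a loop state. If its oldest action is blank, the prescribed outcome is $y^*$. By Proposition 4.3, the level never increases along the ensuing trajectory. As long as the level is unchanged, the trajectory consists of slides and $\Psi$ is strictly below its starting value. Any loop state it reaches therefore has smaller rank. That state belongs to an earlier family, at least $r$ steps down the ladder.

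Each mark played lowers the level, so only finitely many are played. If no loop state is reached, the trajectory enters $H_b$ and almost surely hits $X^b_0$. This proves property 3. ∎

## 5 Comparison of memory architectures

In Robbins' model, two coins have head probabilities $0<q<p<1$, and the hypotheses exchange them. Put $\alpha=\log\frac pq$ and $\beta=\log\frac{1-q}{1-p}$. Then $\ell$ takes the values $\pm\alpha,\pm\beta$, and $N_r=4^r/3$. Theorem 3.2 gives
$$\log\frac1{\varepsilon_r}\sim\frac{\sqrt{\alpha^2+\beta^2}}{6\sqrt\pi}\cdot\frac{4^r}{\sqrt r}.\tag{6}$$

For $p+q=1$, necklace policies have exponent at most $(1+o(1))\alpha2^r$. Geiger et al. (2021) evaluate policies in the limit of rare resets. Our error does not depend on the initial law, so it is the same in that limit. Thus (6) disproves their optimality conjecture for all large $r$.

The optimal error with $s$ unrestricted recurrent states is $1/(1+e^{(s-1)\max(\alpha,\beta)})$ (Cover and Hellman, 1970). A window of length $r$ is therefore worth
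$$s\sim\frac{\sqrt{\alpha^2+\beta^2}}{6\max(\alpha,\beta)}\cdot\frac{4^r}{\sqrt{\pi r}}$$
recurrent states. Of the $2r$ bits in the window, the requirement to forget costs $\frac12\log_2r+O(1)$.

The factor $\sqrt r$ comes from the symmetry between the hypotheses, which forces $\mu=0$. Suppose instead that arm $0$ is a fair coin, and that arm $1$ has head probability either $q<1/2$ or $p>1/2$. If $p+q\ne1$, then
$$\log\frac1{\varepsilon_r}\sim\frac{4^r}{24}\,\Big|\log\frac{p(1-p)}{q(1-q)}\Big| .$$
In this case the window is within a constant factor of the exponent available to a recurrent memory of the same size.

These statements also apply to ReLU TCNs that output action probabilities from the last $r$ symbols, since a ReLU net can represent any function on the finite set $\Sigma^r$. They describe the limit imposed by context length alone. We make no claim that the optimal policies have small networks or approach their long-run error quickly.

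## A Omitted proofs

*Proof of Proposition 3.4.* We treat upcrossings. For downcrossings, exchange the hypotheses. The plan is to partition $\mathbb X$ into about $N_r$ classes, each visited about once at most, over all zones together.

Write $P=P_1$ and $m=m_1$, and let $F$ denote $F_1$ for the zone under discussion. Let $h_i(x)$ be the probability of hitting $\mathrm{Hi}_i$ before $\mathrm{Lo}_i$ from $x$. An upcrossing is a Markov chain with kernel $P(x,x')h_i(x')/h_i(x)$ at interior states. Splitting it at a visit to $x$ shows that
$$o^\uparrow(x)\le m(x)h_i(x)/F.\tag{A.1}$$

For a state and an outcome, the *greedy successor* is the one given by a fixed most probable action. This transition has probability at least $\kappa:=\min p_1/(2K)$. Put $J=\lceil\log_2r\rceil$ and $\zeta=r^{-2}\kappa^J$, so that $1/\zeta$ is polynomial in $r$. Call $x\in\mathrm{Mid}_i$ a *core* state if
$$m(x)h_i(x)\ge r^{-2}F\qquad\text{and}\qquad h_i(x)<\zeta .$$

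**Few visits are outside the core.** By (A.1), states violating the first condition receive at most $r^{-2}|\mathbb X|$ expected visits in total. Once a crossing reaches a state with $h_i\ge\zeta$, its expected remaining length is $O(r/\zeta)$, by (2). There are fewer than $|Z|$ zones. Hence the expected number of interior visits outside the core, summed over zones, is $O(B^r/r^2)$.

Call a visit at time $t$ *settled* if $t>J$ and $x_{t-J},\dots,x_t$ are all interior core states. The unsettled visits total $O(JB^r/r^2)$ in expectation.

**Greedy steps make little progress.** Suppose $x\in\mathrm{Mid}_i$ is a core state and $x'$ is reached from it by at most $J$ greedy steps. We claim that
$$h_i(x')\le h_i(x)/\zeta<1.\tag{A.2}$$
We may stop the path at its first state in $\mathrm{Hi}_i$, since this can only increase $h_i(x')$. If the path avoids $\mathrm{Lo}_i$, then $h_i(x)\ge\kappa^Jh_i(x')$. If $x'\in\mathrm{Lo}_i$, there is nothing to prove.

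Otherwise, take the portion of the path starting at its last state in $\mathrm{Lo}_i$. By stationarity, upcrossings beginning with this portion have total weight at least $\kappa^Jm(x)h_i(x')$. That weight is at most $F\le r^2m(x)h_i(x)$, which proves (A.2).

**The classes.** For $0\le j\le J$, a *$j$-stem* is an element of $\Sigma^{r-1-j}\times\mathcal A$. A state has *suffix* $u$ if deleting its $j$ oldest symbols leaves the $j$-stem $u$. For $j\ge1$, the children of $u$ are the $(j-1)$-stems $uya$ obtained by appending an outcome and an action. The stems form a forest whose leaves are the states.

Order the core states first by zone and then by increasing $h_i$, breaking ties arbitrarily. Working from $j=J$ down to $0$, we designate some stems as *roots* and give every stem $u$ a representative $\rho(u)$ with suffix $u$.

- Every $J$-stem is a root.
- A root is represented by the first core state with that suffix. If there is none, any state with that suffix is used.
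- For a $j$-stem $u$ with $j\ge1$ and an outcome $y$, the greedy successor of $\rho(u)$ has suffix $uya$ for one action $a$, and it represents that child. The other $K-1$ children with outcome $y$ are roots.

Assign each state to its nearest root ancestor, counting the state itself, and let $C_u$ be the class of root $u$. If $u$ is a $j$-stem, every state in $C_u$ is reached from $\rho(u)$ by $j$ greedy steps.

Each of the $KB^{r-1-J}$ trees contains exactly
$$1+\Big(1-\frac1K\Big)\sum_{i=1}^JB^i$$
roots. So there are $(1+O(1/r))N_r$ classes in all.

**One visit per class.** Suppose a crossing of zone $i$ makes a settled visit to $C_u$ at time $t$, where $u$ is a $j$-stem. Then $x_{t-j}$ is a core state with suffix $u$. So $\rho(u)$ is a core state in a zone $i'\le i$. If $i'<i$, then $h_{i'}(x_t)=1$, contradicting (A.2). Thus only the zone of $\rho(u)$ contributes settled visits to $C_u$.

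In that zone, let $t_0$ be the first time the crossing is at an interior core state with suffix $u$. No settled visit to $C_u$ precedes $t_0$. By (A.2) and the choice of $\rho(u)$,
$$h_i(x')\le h_i(x_{t_0})/\zeta\qquad\text{for all }x'\in C_u.$$

States in $C_u$ share their first $r-1-J$ symbols. Two interior visits fewer than $s$ steps apart would therefore put the first of them in $Z$, by periodicity. So there is at most one interior visit during $[t_0,t_0+s)$. The conditional expected number of later interior visits is at most
$$\frac1\zeta\sum_{t\ge s}\mathbb P_1\big(x_1,\dots,x_t\notin Z\mid x_0=x_{t_0}\big)\le e^{-cr},$$
by (2) and the Markov property.

Each class thus receives at most $1+e^{-cr}$ settled visits in expectation. Within a tree, $\Lambda_+$ varies by $O(J/r)$, and all trees contain equally many classes. Summing over the trees and adding the unsettled visits proves the proposition. ∎

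*Proof of Proposition 4.4.* For a port $x$, call a member of its family *protected* if it differs from $x$, but only within the first $\lceil\sqrt r\rceil$ sites. A *defect* is any of the following:

- a repeated spine factor;
- a link factor that is a cyclic factor of a protected necklace;
- a run forbidden by part 3.

We build $\omega^0$ and then $\omega^1$. While extending a spine, we maintain the invariant that there is no defect, and that appending a uniform block of $r$ symbols creates one with probability at most $1/2$.

Let $U$ contain the spine factors and the cyclic factors of protected necklaces produced so far. At every stage, $|U|\le2^{o(r)}B^r2^{-f}$.

**Adding a family.** Consider the families in order of rank. For the current family, draw $x$ uniformly from it, draw independent uniform $W,W',W''\in\Sigma^r$, and append $Wx^+W'W''$. Call a factor *fresh* if it meets $x^+W'W''$ or is a cyclic factor of a newly protected necklace. Skip the family if the expected number of fresh factors in $U$ exceeds $1/100$.

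There are $2^{o(r)}$ fresh factors. The port and each of its fixed toggled versions are uniform on the family. A factor built in this way from a word uniform on $\Sigma^r$ would be uniform on $\Sigma^n$. Summing over families with the final set $U$, we find that the skipped families contain at most
$$2^{o(r)}B^{r-n}|U|=o(B^r/r)$$
necklaces.

Suppose the family is not skipped. A forbidden run meeting $x^+W'W''$ has probability $o(1)$, by (G1). Besides coincidences with $U$, there are $2^{o(r)}$ pairs to check, each consisting of a fresh factor and another factor that is fresh or meets $W$. There are three cases.

1. *One factor contains at least $r/50$ symbols of $W,W',W''$.* Condition on $x$ and reveal these blocks in the direction leading from the other factor to this one. If the other factor is protected, either direction will do. Each of the $r/50$ symbols must equal a value already determined, so the probability of equality is at most $B^{-r/50}$.

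2. *Case 1 does not apply, and one factor straddles the old spine and $W$.* That factor is independent of $x$. The fresh factor contains all but $O(L)$ of the $f$ random sites. The probability of equality is at most $2^{-f+O(L)}$.

3. *Each factor has all but fewer than $r/50$ of its symbols in $x^+$ or in a protected necklace.* By (G2), equality forces the same cyclic position. Two distinct spine factors would then start $r$ apart, which is impossible because $r+n>1.9r+r/25$. A link factor of this kind contains every site, so it differs from the corresponding factor of any protected necklace.

A defect involving a fresh factor, or a run meeting $x^+W'W''$, therefore has probability at most $1/50$. By Markov's inequality, its conditional probability given $(W,x,W')$ exceeds $1/2$ with probability at most $1/25$. By the invariant, $W$ alone creates a defect with probability at most $1/2$.

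Choose $(W,x,W')$ outside these two events and discard $W''$. The invariant is preserved.

**The ends.** Draw $V$ uniformly, subject to its first $r$ actions being blank and the next being a mark, and append a uniform block. Repeated factors are exponentially unlikely, because the outcomes are independent and uniform. A factor containing $2L$ initial blanks is not in $U$. Every other factor has at most $O(L)$ constrained actions, so it lies in $U$ with probability at most $2^{o(r)}|U|B^{-n}$. Forbidden runs have probability $o(1)$. Hence some $V$ establishes the invariant.

For $V'$, append a uniform block, and then a second one conditioned to end with the action $b$ followed by $L$ actions $1-b$. The first block creates no defect with probability at least $1/2$. By the same estimates, the second creates one with probability $o(1)$. This gives parts 1 and 3.

**The subsets.** Once both spines are built, delete every necklace other than a port that has a link factor as a cyclic factor. Each link factor deletes at most $B^{3L}$ necklaces, so the number deleted is $D\le r^{O(1)}B^r2^{-f}$. In each family used, keep the connected component $A$ of the port. This gives part 2.

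Protected necklaces survive, so $|A|\ge2^{\sqrt r}$. If the family lost $d$ members, then $A$ has at most $fd$ boundary edges. Every subset $A$ of a hypercube has at least $\min(|A|,|A^c|)$ boundary edges (Harper, 1964).

If $fd<2^{\sqrt r}$, it follows that $|A^c|\le fd$. Otherwise $|A^c|\le2^f\le2^{f-\sqrt r}fd$. The total loss over the families used is therefore at most
$$2^{f-\sqrt r}fD=r^{O(1)}2^{-\sqrt r}B^r=o(B^r/r).$$
Together with the bound on skipped families, this proves part 4. ∎
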